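\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vb}{\boldsymbol b}
\newcommand{\ve}{\boldsymbol e}
\newcommand{\vf}{\boldsymbol f}
\newcommand{\vr}{\boldsymbol r}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\vw}{\boldsymbol w}
\newcommand{\vx}{\boldsymbol x}
\newcommand{\spK}{\mathcal K}
\newcommand{\dmu}{\,\mathrm{d}\mu(t)}
\DeclareMathOperator{\real}{Re}

\title{A short convergence proof for sketched GMRES\\ approximations of Stieltjes matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The action $f(A)\vb$ of a Stieltjes matrix function on a vector can be approximated by applying sketched GMRES to a family of shifted linear systems. G\"uttel and Schweitzer proved that this approximation converges geometrically when $A$ is positive real. Their proof combines Elman's GMRES bound, a comparison of convergence angles, and a lemma on shifted energy norms. We show that one explicit polynomial, the same for all shifts, does the work of all three. The resulting proof is self-contained and yields the original constants, with a convergence factor that is never larger.
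\end{abstract}

\section{Introduction}

Many Krylov methods for $f(A)\vb$, with $A\in\mathbb C^{N\times N}$ and $\vb\in\mathbb C^N$, are built on solvers for the shifted systems $(tI+A)\vx(t)=\vb$. The link is particularly direct for a \emph{Stieltjes function} $f$, such as $z^{-1/2}$ or $\log(1+z)/z$, for which
\begin{equation}\label{eq:stieltjes}
f(z)=\int_0^\infty\frac{\mathrm d\mu(t)}{t+z},
\qquad
f(A)\vb=\int_0^\infty \vx(t)\dmu .
\end{equation}
Here $\mu$ is a nonnegative measure on $[0,\infty)$ with $\int_0^\infty(1+t)^{-1}\dmu<\infty$. Throughout, $A$ is \emph{positive real}, meaning that $\real(\vv^HA\vv)>0$ for all $\vv\neq\boldsymbol 0$, and $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.

Sketched methods avoid the cost of orthogonalizing a basis of the Krylov space $\spK_m(A,\vb)=\operatorname{span}\{\vb,A\vb,\dots,A^{m-1}\vb\}$, $m\ge1$, by measuring residuals through a matrix $S\in\mathbb C^{s\times N}$ with few rows. Although $S$ is usually random, the analysis only needs that, for some $\varepsilon\in[0,1)$,
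\begin{equation}\label{eq:sketch}
(1-\varepsilon)\|\vv\|^2\le\|S\vv\|^2\le(1+\varepsilon)\|\vv\|^2
\quad\text{for all }\vv\in\spK_{m+1}(A,\vb).
\end{equation}

Convergence results for GMRES-type approximations of \eqref{eq:stieltjes} are known for
\begin{itemize}
\item the restarted harmonic Arnoldi method, by Frommer, G\"uttel, and Schweitzer \cite[Thm.~6.5]{FGS},
\item the sketched GMRES method, by G\"uttel and Schweitzer \cite[Thm.~3.3]{GS}, and
\item the restarted sketched harmonic Arnoldi method, under an assumption on the sketched harmonic Ritz values, by G\"uttel, Liu, and Nyman \cite[Thm.~5.4]{GLN}.
\end{itemize}
The two later results build on the analysis in \cite{FGS}. The first and third concern other approximants, and we know of no proof of the second besides the original one.

In this note we give a simpler proof of that second result. In \cite{GS} the residuals are bounded uniformly in $t$, and the decay needed for integration is then supplied by a lemma on energy norms. Our observation is that the residuals themselves decay fast enough. Placing one zero of a comparison polynomial at a point $\sigma>0$ produces a factor $1/(t+\sigma)$, whose integral is $f(\sigma)$. This zero can be put exactly where the constant of the theorem requires it, at no cost to the convergence factor.

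Section~\ref{sec:sgmres} defines the approximant, proves the theorem, and compares the argument with earlier ones. Section~\ref{sec:concl} contains some closing comments.

\section{Sketched GMRES approximation}\label{sec:sgmres}

For $t\ge0$, let $\widetilde\vx_m(t)$ be the vector in $\spK_m(A,\vb)$ whose residual
\[
\widetilde\vr_m(t):=\vb-(tI+A)\widetilde\vx_m(t)
\]
has the smallest sketched norm $\|S\widetilde\vr_m(t)\|$. By \eqref{eq:sketch}, $S(tI+A)$ is injective on $\spK_m(A,\vb)$, so this least squares solution is unique and continuous in $t$. The approximant of \cite{GS} is
\begin{equation}\label{eq:sgmres}
\widetilde\vf_m:=\int_0^\infty\widetilde\vx_m(t)\dmu.\tag{sGMRES}
\end{equation}

Any polynomial $p$ of degree at most $m$ with $p(-t)>0$ provides a competitor in the minimization. Indeed, $1-p(z)/p(-t)=(t+z)g(z)$ for a polynomial $g$ of degree less than $m$, so $g(A)\vb\in\spK_m(A,\vb)$ has the residual $p(A)\vb/p(-t)$. Both residuals lie in $\spK_{m+1}(A,\vb)$, and hence \eqref{eq:sketch} and minimality give
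\begin{equation}\label{eq:compare}
\|\widetilde\vr_m(t)\|
\le\frac{\|S\widetilde\vr_m(t)\|}{\sqrt{1-\varepsilon}}
\le C_\varepsilon\frac{\|p(A)\vb\|}{p(-t)},
\qquad
C_\varepsilon:=\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}.
\end{equation}

\subsection{Convergence for positive real matrices}

The error bound is expressed in terms of the positive numbers
\begin{align*}
\delta&:=\lambda_{\min}\Big(\frac{A+A^H}{2}\Big)=\min_{\|\vv\|=1}\real(\vv^HA\vv),\\
\rho&:=\lambda_{\min}\Big(\frac{A^{-1}+A^{-H}}{2}\Big)=\min_{\|\vv\|=1}\frac{\real(\vv^HA\vv)}{\|A\vv\|^2},
\end{align*}
where the last form comes from setting $\vw=A\vv$ in $\real(\vw^HA^{-1}\vw)/\|\vw\|^2$. The quotient in that form is always at least $\delta/\|A\|^2$, and it is at most $1/\|A\|$ when $\|A\vv\|=\|A\|$. Thus
\begin{equation}\label{eq:rho}
\delta/\|A\|^2\le\rho\le1/\|A\|.
\end{equation}
Our polynomial is a product of the following two linear factors.

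\begin{lemma}\label{lem:factors}
With $\sigma:=\rho\|A\|^2$ and $q:=\sqrt{1-\rho\delta}$ we have
\[
\|I-\rho A\|\le q
\qquad\text{and}\qquad
\|\sigma I-A\|\le q\|A\|.
\]
\end{lemma}

\begin{proof}
Let $\|\vv\|=1$. By the definitions, $2\real(\vv^HA\vv)\ge\delta+\rho\|A\vv\|^2$. Expanding the squares therefore gives
\begin{align*}
\|(I-\rho A)\vv\|^2&\le1-\rho\big(\delta+\rho\|A\vv\|^2\big)+\rho^2\|A\vv\|^2=q^2,\\
\|(\sigma I-A)\vv\|^2&\le\sigma^2-\sigma\delta+(1-\rho\sigma)\|A\vv\|^2
\le\|A\|^2-\sigma\delta=q^2\|A\|^2.
\end{align*}
The last inequality uses $1-\rho\sigma\ge0$, which holds by \eqref{eq:rho}, and $\rho\sigma\|A\|^2=\sigma^2$.
\end{proof}

The outer inequality in the next statement is \cite[Thm.~3.3]{GS}.

\begin{theorem}\label{thm:conv}
Suppose that $A$ is positive real, $f$ is a Stieltjes function, and $S$ satisfies \eqref{eq:sketch}. Put $\beta_0=\arccos(\delta/\|A\|)$ and $C_1=\|A\|f(\rho\|A\|^2)$, and write $\|\vv\|_{A^HA}=\|A\vv\|$. Then the approximant \eqref{eq:sgmres} satisfies
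\[
\|f(A)\vb-\widetilde\vf_m\|_{A^HA}
\le C_1C_\varepsilon\|\vb\|\,q^m
\le C_1C_\varepsilon\|\vb\|(\sin\beta_0)^m.
\]
\end{theorem}

\begin{proof}
Take
\begin{equation}\label{eq:poly}
p(z)=(\sigma-z)(1-\rho z)^{m-1}.
\end{equation}
Then $p(-t)\ge t+\sigma$ for all $t\ge0$, and $\|p(A)\|\le\|A\|q^m$ by Lemma~\ref{lem:factors}. The error $\ve(t):=\vx(t)-\widetilde\vx_m(t)$ satisfies $\widetilde\vr_m(t)=A\ve(t)+t\ve(t)$, and the inner product of these two summands has nonnegative real part. Together with \eqref{eq:compare}, this shows that
\begin{equation}\label{eq:pointwise}
\|A\ve(t)\|\le\|\widetilde\vr_m(t)\|\le\frac{C_\varepsilon\|A\|\,\|\vb\|\,q^m}{t+\sigma}.
\end{equation}
The right-hand side is $\mu$-integrable, so the integral \eqref{eq:sgmres} exists and
\[
\|f(A)\vb-\widetilde\vf_m\|_{A^HA}
\le\int_0^\infty\|A\ve(t)\|\dmu
\le\|A\|f(\sigma)\,C_\varepsilon\|\vb\|\,q^m.
\]
Finally, $q^2\le1-\delta^2/\|A\|^2=\sin^2\beta_0$ by \eqref{eq:rho}.
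\end{proof}

\begin{remark}
The proof has two by-products. First, $q$ can be a much better factor than $\sin\beta_0$. For Hermitian positive definite $A$ with condition number $\kappa$, we have $q^2=1-\kappa^{-1}$, whereas $\sin^2\beta_0=1-\kappa^{-2}$. Second, keeping the middle term of \eqref{eq:compare} in the estimate \eqref{eq:pointwise} gives
\[
\|f(A)\vb-\widetilde\vf_m\|_{A^HA}
\le\frac{1}{\sqrt{1-\varepsilon}}\int_0^\infty\|S\widetilde\vr_m(t)\|\dmu
\le C_1C_\varepsilon\|\vb\|\,q^m.
\]
The residual norms of the small least squares problems thus provide an a posteriori error bound, and this bound itself obeys the estimate of Theorem~\ref{thm:conv}.
\end{remark}

\subsection{Comparison with earlier proofs}

The proof in \cite{GS} compares sketched with unsketched GMRES at each shift and then uses
\begin{enumerate}
\item Elman's theorem \cite{Elman} for each matrix $tI+A$, which bounds the GMRES residual by $\|\vb\|(\sin\beta_t)^m$ with $\cos\beta_t=(t+\delta)/\|tI+A\|$,
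\item the comparison of angles $\beta_t\le\beta_0$, and
\item the two-part lemma \cite[Lem.~6.4]{FGS}, which relates the energy norms of $A^HA$ and $(tI+A)^H(tI+A)$ through the weight $\|A\|^{-2}t^2+2\rho t+1$ and then bounds this weight from below by a square.
\end{enumerate}
The first and third items are quoted there without proof. The third is needed because the first two leave a bound that is constant in $t$, and constants are not $\mu$-integrable for functions like $z^{-1/2}$.

In our proof the three items are replaced by the polynomial \eqref{eq:poly} and the two lines of Lemma~\ref{lem:factors}, in which $t$ does not appear. There are no unsketched GMRES iterates, shifted angles, or weights. Errors and residuals are linked only by the immediate inequality $\|A\ve\|\le\|A\ve+t\ve\|$.

Several ingredients are known, although we have proved all that we use. The factor $C_\varepsilon$ in \eqref{eq:compare} comes from the standard sketch-and-solve argument \cite{Sarlos,NT}, exactly as in \cite{GS}. Rescaling one polynomial to obtain collinear residuals for all shifts is the device of Frommer and Gl\"assner \cite{FG}, applied to Stieltjes functions in \cite{FGS}. It is noted in \cite[Rem.~3.1]{GS} that the sketched GMRES residuals need not be collinear, but in \eqref{eq:compare} only their competitors have to be.

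The factor $q$ is Starke's improvement of Elman's factor \cite{Starke}; see also \cite{EE}. The first inequality of Lemma~\ref{lem:factors} is the known bound $\min_\omega\|I-\omega A\|\le q$ for a Richardson step \cite{LT}, with an explicit step size. Some estimate of this kind is unavoidable, since for $f(z)=1/z$ and $S=I$ the theorem contains Elman's bound up to a constant. The second inequality is suggested by a classical fact about Blaschke factors: when $\|A\|=1$, our linear factors are $\rho-z$ and $1-\rho z$, and $|\rho-z|\le|1-\rho z|$ on the unit disk. The step that we have not seen elsewhere is to exchange one Richardson factor for $\sigma-z$, so that a single polynomial yields both the rate and the constant $C_1$.

\section{Conclusions}\label{sec:concl}

The convergence theorem for sketched GMRES follows, with its original hypotheses and constants, from testing the least squares problems against $(\sigma-z)(1-\rho z)^{m-1}$. Each linear factor contributes one power of $q$, and the zero at $\sigma=\rho\|A\|^2$ accounts for the value $f(\rho\|A\|^2)$ in the constant. The argument depends on the residual being minimized separately at every shift, so it does not apply as it stands to sketched FOM or to the sketched harmonic Arnoldi method of \cite{GLN}.

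\begin{thebibliography}{10}

\bibitem{EE}
M.~Eiermann and O.~G. Ernst, \emph{Geometric aspects of the theory of Krylov subspace methods}, Acta Numer., 10 (2001), pp.~251--312.

\bibitem{Elman}
H.~C. Elman, \emph{Iterative Methods for Large Sparse Nonsymmetric Systems of Linear Equations}, PhD thesis, Yale University, 1982.

\bibitem{FG}
A.~Frommer and U.~Gl\"assner, \emph{Restarted GMRES for shifted linear systems}, SIAM J. Sci. Comput., 19 (1998), pp.~15--26.

\bibitem{FGS}
A.~Frommer, S.~G\"uttel, and M.~Schweitzer, \emph{Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~1602--1624.

\bibitem{GLN}
S.~G\"uttel, J.~Liu, and L.~Nyman, \emph{Sketch-and-restart: Randomized sketching in quadrature-based restarting for matrix functions}, arXiv:2607.10354, 2026.

\bibitem{GS}
S.~G\"uttel and M.~Schweitzer, \emph{Randomized sketching for Krylov approximations of large-scale matrix functions}, SIAM J. Matrix Anal. Appl., 44 (2023), pp.~1073--1095. Numbering follows arXiv:2208.11447.

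\bibitem{LT}
J.~Liesen and P.~Tich\'y, \emph{The field of values bound on ideal GMRES}, arXiv:1211.5969, 2012.

\bibitem{NT}
Y.~Nakatsukasa and J.~A. Tropp, \emph{Fast and accurate randomized algorithms for linear systems and eigenvalue problems}, SIAM J. Matrix Anal. Appl., 45 (2024), pp.~1183--1214.

\bibitem{Sarlos}
T.~Sarl\'os, \emph{Improved approximation algorithms for large matrices via random projections}, in Proc. 47th IEEE Symposium on Foundations of Computer Science, 2006, pp.~143--152.

\bibitem{Starke}
G.~Starke, \emph{Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems}, Numer. Math., 78 (1997), pp.~103--117.

\end{thebibliography}
\end{document}
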